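# Sparse One-Step-Ahead Optimal Control of Affine Opinion Networks: The Sorting Theorem from a Knockout Tournament

Claude

*Autonomous unpublished manuscript*

## Abstract

This note considers a controller that applies one common, quadratically penalized scalar action to at most $r$ of $N$ target agents in an affine opinion network. Gentil and Bhaya showed that a one-step optimal support can be found among the sets of largest or smallest residuals. Given the residuals, it can be computed in $O(N+r\log r)$ unit-cost operations. Their proof of this bound invokes two algorithmic results: fast sorting and linear-time selection.

We prove the theorem from first principles, with the same hypotheses and bounds and without invoking either result. A knockout tournament stopped after $r$ winners does the work of both, and its cost is bounded by means of the inequality $\log_2x\le x$. The ingredients are classical. The simplification consists in removing linear-time selection, the deepest step of the original argument.

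## 1. Introduction

The DeGroot [1] and Friedkin–Johnsen [2] models describe how opinions evolve by affine updates over a network. An external controller with limited reach must decide at each update which agents to address and what action to apply. In one-step-ahead optimal control (OSAOC), these choices minimize a cost evaluated at the next state.

Gentil and Bhaya [3] solve this problem when all addressed agents receive the same action. Their main result, the sorting theorem [3, Theorem 1], reduces the search to $2r$ candidate supports and bounds the time needed to find the best one. It provides both their feedback law and the best responses in their competitive game. The reduction to $2r$ candidates is immediate. The substantial step is the bound $O(N+r\log r)$, which they obtain by selecting the extreme residuals in linear time and then sorting them. For a deterministic worst-case bound, this calls on a result such as the median-of-medians theorem of Blum, Floyd, Pratt, Rivest, and Tarjan [4].

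The observation used here is that the extreme residuals can be extracted one at a time. This costs $O(N+r\log N)$, which looks weaker than the required bound but is equivalent to it.

Two lines of earlier work are relevant. The first is shared-scale quantization, where the same prefix-sum reduction appears without a budget or an action penalty [5, 6]. Wei et al. [7] determine the complexity of that problem in several computational models. The second is partial sorting. The tournament below is the tree selection method described by Knuth [8, Sections 5.2.3 and 5.3.3]. It is also known that one-at-a-time extraction can attain $O(N+r\log r)$; see Paredes and Navarro [9]. Roth and Cui [10] use heap extraction in a similar way for a projection problem. No novelty is claimed for these tools.

The contributions are:

1. **A proof without linear-time selection.** One elementary procedure gives both running times of the sorting theorem, and no external result is used.
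2. **A limit on further simplification.** Any exact support-selection algorithm can be used to find the $r$ largest of $N$ numbers, so some procedure for that task is unavoidable.

Section 2 states the problem and proves the theorem. Section 3 compares the two proofs, and Section 4 concludes.

## 2. Sparse One-Step-Ahead Optimal Control

The model of [3] is

$$
x(k+1)=F(k)x(k)+h(k)+b(k)u(k).
$$

Here $u(k)\in\mathbb R$, and $b(k)$ is the indicator vector of a set $S$ of at most $r$ agents from a target set $\mathcal T$. Label the agents so that $\mathcal T=\{1,\ldots,N\}$, and assume $1\le r\le N$.

Fix a time $k$, a goal $g$, and a penalty $\gamma>0$. In terms of the residual $c:=g-F(k)x(k)-h(k)$, the controller minimizes

$$
J(S,u):=\sum_{i\in\mathcal T}(c_i-b_iu)^2+\gamma u^2 .
$$

As in [3], running times exclude the cost of forming $c$. All bounds below are deterministic and worst case, with unit cost for arithmetic, comparisons, and array access.

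### 2.1. Reduction to a Support Problem

For $S\subseteq\mathcal T$, define

$$
a_S:=\sum_{i\in S}c_i,
\qquad
V(S):=\frac{a_S^2}{|S|+\gamma}.
$$

Completing the square gives

$$
J(S,u)=\sum_{i\in\mathcal T}c_i^2-V(S)+(|S|+\gamma)\left(u-\frac{a_S}{|S|+\gamma}\right)^2 .
$$

The optimal supports are thus the maximizers of $V$ subject to $|S|\le r$, and the corresponding action is $a_S/(|S|+\gamma)$.

### 2.2. Exact Support Selection by a Tournament

Order the target residuals as $c_{(1)}\ge\cdots\ge c_{(N)}$, breaking ties in any way. Let $S_{s,+}$ contain the first $s$ agents in this order and $S_{s,-}$ the last $s$. Denote their residual sums by $p_s$ and $q_s$, respectively.

**Theorem 1 (Sorting theorem of Gentil and Bhaya).** *Let $c_1,\ldots,c_N\in\mathbb R$, $\gamma>0$, and $1\le r\le N$.*

*(i) For each $s\in\{1,\ldots,r\}$, one of $S_{s,+}$ and $S_{s,-}$ maximizes $a_S^2$ over the $s$-element subsets of $\mathcal T$. Moreover,*

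$$
\max_{S\subseteq\mathcal T,\ |S|\le r}V(S)=\max_{1\le s\le r}\max\{V(S_{s,+}),V(S_{s,-})\}.
\tag{1}
$$

*(ii) The $r$ largest and the $r$ smallest residuals can be listed in order, and an optimal support found from them, in $O(N+r\log r)$ time. For fixed $r$ this is $O(N)$. Using one full sort instead gives $O(N\log N)$.*

**Proof.** (i) Let $|S|=s$. The $j$th largest residual in $S$ is at most $c_{(j)}$, and the $j$th smallest is at least $c_{(N-j+1)}$. Summing over $j$ gives $q_s\le a_S\le p_s$, so $a_S^2\le\max\{p_s^2,q_s^2\}$. Divide by $s+\gamma$ and maximize over $s$. Since $V\ge0=V(\varnothing)$, this proves (1).

(ii) Given the two ordered lists, running sums locate a maximizer in (1) in $O(r)$ time. It suffices to produce the lists.

Take the binary tree on the nodes $1,\ldots,2N-1$ in which each $v<N$ has children $2v$ and $2v+1$. It has $N$ leaves and height less than $\log_2(2N)$. Place the residuals, tagged with their indices, at the leaves. Working upward, give each inner node the larger entry of its two children. After these $N-1$ comparisons, every node holds a largest leaf entry of its subtree.

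Now output the entry at the root, replace it by $-\infty$ at its leaf, and recompute the ancestors of that leaf from the bottom up. No other subtree has changed, so the root now holds a largest remaining residual. Thus $r$ rounds list the $r$ largest residuals in order, in total time $O(N+r\log_2(2N))$. Since $\log_2x\le x$,

$$
r\log_2(2N)=r\log_2r+r\log_2\frac{2N}{r}\le r\log_2r+2N .
\tag{2}
$$

The time is therefore $O(N+r\log r)$. Applying the procedure to $-c$ lists the $r$ smallest residuals. Running it for $N$ rounds is a full sort, which yields both lists in $O(N\log N)$ time. $\square$

**Remark 1 (Ties).** The two runs need not break ties consistently. Their first $s$ outputs always have distinct indices, and the corresponding residuals sum to $p_s$ and $q_s$. The candidate values in (1) are therefore unaffected.

Algorithm 1 writes out the construction. Pairs are compared by their first component, with ties broken arbitrarily.

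**Algorithm 1.** Tournament implementation of sparse OSAOC.

```
Input:  residuals c[1..N], budget r, penalty γ > 0
Output: optimal support S* and action u*

best ← −1
for σ in {+1, −1}:
    for i = 1..N:      t[N+i−1] ← (σ·c[i], i)
    for v = N−1 down to 1:  t[v] ← max(t[2v], t[2v+1])
    a ← 0
    for s = 1..r:
        i ← index in t[1];  L[σ][s] ← i;  a ← a + c[i]
        if a²/(s+γ) > best:
            best ← a²/(s+γ);  (σ*, s*, u*) ← (σ, s, a/(s+γ))
        v ← N+i−1;  t[v] ← (−∞, i)
        while v > 1:
            v ← ⌊v/2⌋;  t[v] ← max(t[2v], t[2v+1])
return S* = {L[σ*][1], ..., L[σ*][s*]} and u*
```

## 3. Comparison with the Original Proof

Nothing in this section is needed for Theorem 1.

### 3.1. What Has Been Removed?

Part (i) is the argument of [3], and no simplification is claimed there.

For part (ii), the printed proof in [3] is brief because it takes sorting and linear-time selection as given. The textbook proof of linear-time selection, based on [4], has four steps:

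1. Split the input into groups of five and find the median of each group.
2. Recursively find the median of these medians.
3. Partition around that pivot, show by counting that about three tenths of the input can be discarded, and recurse on the rest.
4. Solve the resulting recurrence, which up to rounding is $T(N)\le T(N/5)+T(7N/10)+O(N)$.

A sorting algorithm and its analysis are needed in addition.

The proof above contains only a sorting algorithm, stopped early. The single line (2) replaces all four selection steps.

The saving remains if textbook algorithms may be quoted. Heapsort builds its heap in $O(N)$ time and spends $O(\log N)$ on each extraction [8, Section 5.2.3]. The two lists are then obtained in one sentence: stop heapsort after $r$ extractions, on $c$ and on $-c$, and apply (2).

**Remark 2 (The select-then-sort implementation).** The statement in [3] names linear-time selection as the means of reaching $O(N+r\log r)$. The $O(r)$ sweep in our proof accepts the two ordered lists however they are produced, so it also justifies that implementation. The selection theorem of [4] itself is neither used nor reproved.

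### 3.2. Can the Extraction Step Be Avoided?

One might hope that the special form of $V$ makes it unnecessary to identify the $r$ largest residuals. In the worst case it does not.

**Proposition 1 (Support selection finds the largest entries).** *If $1\le c_i\le2$ for all $i\in\mathcal T$, then every optimal support consists of $r$ agents with largest residuals.*

**Proof.** The empty set is not optimal, because singletons have positive value. Suppose $1\le s=|S|<r$ and $j\in\mathcal T\setminus S$. Since $c_j\ge1$ and $0<a_S\le2s$,

$$
\frac{(a_S+c_j)^2}{a_S^2}\ge\left(1+\frac1{2s}\right)^2>1+\frac1s>\frac{s+1+\gamma}{s+\gamma}.
$$

Hence $V(S\cup\{j\})>V(S)$. An optimal support therefore has exactly $r$ elements, and it maximizes the positive sum $a_S$ among sets of that size. $\square$

An increasing affine map sends any $N$ real numbers into $[1,2]$ in $O(N)$ time. Every algorithm that finds an optimal support in $O(N+r\log r)$ time therefore finds the $r$ largest of $N$ arbitrary numbers within the same bound.

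## 4. Conclusion

The sorting theorem for sparse OSAOC follows from a termwise bound on subset sums, a knockout tournament, and the inequality $\log_2x\le x$. One procedure gives both running times for every budget, and linear-time selection plays no role.

The result has two limits. First, the simplification concerns the complexity assertion, since the reduction to extreme supports was already elementary. Second, as in [3], the theorem treats a single step with a direct action shared by all selected agents. The tracking, potential-game, and welfare results of that paper are separate statements and are not reproved here.
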